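# The Delta Learning Threshold: In Autoregressive Logistic Regression, a Positive Delta can Hurt from Three Tokens On

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta learning tunes a student to prefer one teacher's responses over those of a weaker teacher. Geng et al. (2025) prove that in high-dimensional Gaussian logistic regression with random teacher errors, any accuracy gap between the teachers improves the student. Their responses are one token long. We determine how far this guarantee extends to responses of $H$ binary tokens, keeping their teachers and their loss, using jointly Gaussian features, and training by population gradient flow. We give an explicit quantity $\kappa_H$, depending only on $H$ and the strengths of the three models, that separates two outcomes in high dimensions. If $\kappa_H>0$, early-stopped training improves the student on every $H$-token task. If $\kappa_H<0$, there is a task on which the student is **worse at every positive training time**. Any gap suffices for one or two tokens. From three tokens on, every gap is safe exactly when the product of the student's and the chosen teacher's cosines with the ground truth is at most a threshold $\rho_H$, where $\rho_3\approx0.652$, $\rho_4=1/2$, and $\rho_H\sim(0.751\ldots)/\sqrt H$.

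## 1 Introduction

Preference data is cheap if the only requirement is that one model be better than another. The **delta learning hypothesis** of Geng et al. (2025) proposes that such a gap can drive learning even when both models are weak. They support it with language model experiments and with a theorem in logistic regression. In the theorem, the expected update is proportional to the difference of the two teachers' unit weight vectors. That difference is positively aligned with the ground truth whenever the chosen teacher is more accurate.

A response in that theorem is a single label, so both teachers answer in the same context. In a longer response, each teacher continues its own prefix. We ask: *for which response lengths and teacher strengths does the guarantee survive?*

**We find the exact boundary in autoregressive logistic regression.** Our model has binary tokens and jointly Gaussian features, and it reduces to the original model when $H=1$. We study population gradient flow on the original preference loss, in high dimensions. Let $\alpha_0,\alpha_c,\alpha_r>0$ be the cosines of the student, the chosen teacher and the rejected teacher with the ground truth. For $H\ge2$, let $Q_H(\rho)$ be the probability that one coordinate of a uniform unit vector in $\mathbb R^{H-1}$ exceeds $\rho$. Delta learning with early stopping helps on all $H$-token tasks if

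$$\alpha_c\,Q_H(\alpha_0\alpha_c)>\alpha_r\,Q_H(\alpha_0\alpha_r).$$

If the inequality is reversed, there is a task on which every stopping time hurts (Theorem 3.1).

**For long responses, the guarantee that any gap helps requires weak teachers.** For a fixed student, it holds only while $\alpha_c=O(1/\sqrt H)$ (Corollary 3.2). Above the threshold, training can hurt even if every chosen response is exactly correct.

**The failure does not require biased teachers.** In our examples the task is realizable, the teachers' errors are independent and isotropic, and all responses have equal length. For students of large enough norm, failure also occurs on simple tasks in which every prefix has a standard Gaussian feature (Theorem 4.1).

## 2 A Warm-up Example

**Setup.** A prompt consists of two independent vectors $x_1,x_2\sim\mathcal N(0,I_d)$. A model $\theta$ outputs $y_1=\operatorname{sgn}\langle\theta,x_1\rangle$ and $y_2=\operatorname{sgn}\langle\theta,x_2\rangle$. It then produces a third token in a context built from its first two:

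$$y_3=\operatorname{sgn}\big\langle\theta,\,(y_1x_1+y_2x_2)/\sqrt2\big\rangle .$$

Take a student with first-token accuracy 98% and teachers with first-token accuracies 95% and 90%. Let the dimension and the student's norm be large.

**Results.** If we train on the first two tokens, delta learning improves the student (Theorem 3.1). If we train on all three, the student is worse at every positive time (Theorem 4.1). Yet the third token carries no information: both teachers always output $y_3=+1$.

The third token matters because it is scored in two different contexts. The student mostly agrees with the better teacher, so it finds that teacher's third token predictable and receives little gradient from it. The weaker teacher's third token is more surprising. The push away from the weaker teacher therefore exceeds the pull toward the better one. Since both teachers are mostly right, the net update points away from the truth.

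## 3 Delta Learning with $H$ Tokens

### 3.1 Problem Setup and Notation

**Preliminaries.** A response is a string $y\in\{\pm1\}^H$. An **$H$-token task** consists of an integer $m$ and a vector $a_s\in\mathbb R^m$ for each prefix $s$ of length less than $H$, with $a_\emptyset\ne0$. A prompt is a matrix $x\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,1)$ entries, where $d\ge2$. The feature at prefix $s$ is $x_s=xa_s\sim\mathcal N(0,\|a_s\|^2I_d)$. Thus the prefix determines how the columns of the prompt are combined. A model $\theta\in\mathbb R^d$ assigns probabilities

$$p_\theta(y\mid x)=\prod_{j=1}^H\operatorname{sig}\big(y_j\langle\theta,x_{y_{<j}}\rangle\big),\qquad \operatorname{sig}(v)=\frac1{1+e^{-v}} .$$

Its greedy response $y^\theta$ outputs $\operatorname{sgn}\langle\theta,x_s\rangle$ at prefix $s$, with $\operatorname{sgn}0=+1$. The ground truth is a unit vector $\theta^*$. The error $\Pr[y^\theta\ne y^{\theta^*}]$ is a strictly decreasing function of $\cos(\theta,\theta^*)$ (Lemma B.1), so we measure strength by this cosine.

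**Student and teachers.** Fix strengths

$$0<\alpha_0<1,\qquad 0<\alpha_r<\alpha_c\le1 .$$

The student $\theta_0$ is any fixed vector with $\cos(\theta_0,\theta^*)=\alpha_0$. As in Geng et al. (2025), the teachers $\theta_c,\theta_r$ are independent uniform unit vectors subject to $\langle\theta_c,\theta^*\rangle=\alpha_c$ and $\langle\theta_r,\theta^*\rangle=\alpha_r$.

**Training procedure.** We apply their preference loss to the greedy responses. Its population value is $-W(\theta)$, where

$$W(\theta)=\mathbb E_x\big[\log p_\theta(y^{\theta_c}\mid x)-\log p_\theta(y^{\theta_r}\mid x)\big].$$

The student follows the gradient flow $\dot\theta_t=\nabla W(\theta_t)$. The gradient is bounded and Lipschitz, so the flow exists for all $t\ge0$.

### 3.2 The Exact Threshold

Let $n=\max\{H-1,1\}$, let $U$ be the first coordinate of a uniform unit vector in $\mathbb R^n$, and set $Q_H(\rho)=\Pr[U>\rho]$. Define

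$$\kappa_H=(1-\alpha_0^2)\,\frac{\alpha_cQ_H(\alpha_0\alpha_c)-\alpha_rQ_H(\alpha_0\alpha_r)}{\tfrac12\big[Q_H(\alpha_0\alpha_c)+Q_H(\alpha_0\alpha_r)\big]} .$$

For $H\le2$ we have $Q_H=1/2$ on $(-1,1)$. Then $\kappa_H=(\alpha_c-\alpha_r)(1-\alpha_0^2)>0$, which is the signal term in the theorem of Geng et al.

**Theorem 3.1 (Delta Learning for Autoregressive Logistic Regression).** *Fix $H,\alpha_0,\alpha_c,\alpha_r$ with $\kappa_H\ne0$. There are constants $c,\Gamma>0$, depending only on these four numbers, for which the following holds in the setup of Section 3.1.*

**(a)** *Suppose $\kappa_H>0$. For any student, with probability at least $1-6e^{-cd}$ over the teachers, every $H$-token task has a stopping time $T$ with*
$$\cos(\theta_T,\theta^*)\ge\alpha_0+\Gamma .$$

**(b)** *Suppose $\kappa_H<0$. There is an $H$-token task, independent of $d$, such that for any student with $\|\theta_0\|\ge1$, with probability at least $1-6e^{-cd}$ over the teachers,*
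$$\cos(\theta_t,\theta^*)<\alpha_0\ \text{ for all }t>0,\qquad \cos(\theta_t,\theta^*)\le\alpha_0-\Gamma\ \text{ for all large }t .$$

The sign of $\kappa_H$ is determined by the shape of the function $\rho\,Q_H(\rho)$.

**Corollary 3.2.** *For $H\ge3$, the function $\rho\,Q_H(\rho)$ has a unique maximizer $\rho_H\in(0,1)$.*

1. *If $\alpha_0\alpha_c\le\rho_H$, case (a) holds for every $\alpha_r\in(0,\alpha_c)$.*
2. *If $\alpha_0\alpha_r\ge\rho_H$, case (b) holds for every $\alpha_c\in(\alpha_r,1]$.*

*Moreover $\sqrt H\rho_H\to s^*=0.751\ldots$, the maximizer of $s\Pr[\mathcal N(0,1)>s]$. In particular:*

| $H$ | 3 | 4 | 6 |
|---|---|---|---|
| $\rho\,Q_H(\rho)\ \propto$ | $\rho\arccos\rho$ | $\rho(1-\rho)$ | $\rho(1-\rho)^2(2+\rho)$ |
| $\rho_H$ | $0.652\ldots$ | $1/2$ | $(\sqrt3-1)/2$ |

*Remark 3.1.* Geng et al. illustrate their theorem with an 80% accurate student and teachers that are 70% and 60% accurate. For these strengths, $\alpha_cQ_H(\alpha_0\alpha_c)$ and $\alpha_rQ_H(\alpha_0\alpha_r)$ are about $0.100$ and $0.098$ at $H=6$. At $H=7$ they are about $0.083$ and $0.091$. Any task can be lengthened by tokens with $a_s=0$, so their example is safe on all tasks exactly when $H\le6$.

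*Remark 3.2.* Case (b) allows $\alpha_c=1$. Every chosen response is then the ground truth, so a perfect judge would not change any preference label.

**Proof sketch of Theorem 3.1.** Full proofs are in Appendix B.

**Each teacher exerts a scalar pull.** By rotational symmetry, the log-likelihood of a teacher's responses rotates the student toward that teacher at a rate $\psi(\rho)$. Here $\rho$ is the cosine between the two models. In high dimensions, the initial gain has the sign of $\alpha_c\psi(\alpha_0\alpha_c)-\alpha_r\psi(\alpha_0\alpha_r)$. For one token, $\psi$ is constant.

**No pull decays faster than $Q_H$.** Reaching a prefix imposes at most $H-1$ sign constraints on a Gaussian vector. These constraints affect its direction in an $n$-dimensional subspace and leave its $\chi_n$-distributed length unchanged. We show that the worst case occurs when the teacher's next margin equals this length. The pull is then proportional to $Q_H$, which gives (a).

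**A narrow cone attains the bound.** We use $H-1$ tokens to confine the direction to a narrow cone, and the last token to read off its axis. For this task the pull is nonincreasing. Training can then only strengthen the imbalance between the teachers while the student is near its initial accuracy, which gives (b) for all times. ∎

## 4 Analysis

### 4.1 Does failure require rare prefixes or unequal feature scales?

The extremal task in Theorem 3.1(b) uses both, but failure occurs without them. The **balanced task** with $\ell$ premises and $N$ conclusions has $m=\ell$ and $H=\ell+N$. Token $j\le\ell$ uses the $j$th column $x_j$ of the prompt as its feature. Every later token uses $\ell^{-1/2}\sum_{j\le\ell}y_jx_j$. Hence $x_s\sim\mathcal N(0,I_d)$ for every fixed prefix $s$. The warm-up is the case $\ell=2$, $N=1$.

Call a task **harmful** at given strengths if the conclusion of Theorem 3.1(b) holds on it, for some $c,\Gamma>0$, for all students whose norm exceeds a constant. All three constants must be independent of $d$.

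**Theorem 4.1.** *In the setup of Section 3.1:*

1. *The warm-up task is harmful whenever $\alpha_0\alpha_r\ge0.92$.*
2. *For any fixed strengths and all sufficiently large $H$, some balanced $H$-token task is harmful.*
3. *For fixed $\alpha_0$ and all sufficiently large even $H$, the balanced task with $\ell=N=H/2$ is harmful when $\alpha_0\alpha_r=\sqrt{\pi/H}$ and $\alpha_c=2\alpha_r$.*

Together with Corollary 3.2, part 3 shows that the threshold still has order $1/\sqrt H$ when all features are standard Gaussian.

### 4.2 What happens under DPO or supervised finetuning?

At its reference model $\theta_0$, the DPO loss (Rafailov et al., 2023) with parameter $\beta$ has population gradient $-\frac\beta2\nabla W(\theta_0)$. Our proofs show that the initial derivative of $\cos(\theta_t,\theta^*)$ is strictly positive in case (a) and strictly negative in case (b). The same dichotomy therefore governs the start of DPO training, for every $\beta>0$.

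Supervised finetuning on one teacher keeps a single term of equation (4) below, with a positive sign. In case (b), finetuning on either teacher thus helps initially, as does reversing the preference labels. Training on the correctly ordered pairs hurts.

## 5 Related Work

**Delta learning.** The closest work is Geng et al. (2025), whose teacher model, loss and use of sphere concentration we adopt. They also observed that pairs of 72B and 32B teachers hurt a student that pairs of 3B and 1.5B teachers helped. They conjectured that training suppresses good behavior in the rejected responses. Our examples make that mechanism exact in a simple model.

Lee et al. (2026) and Sun et al. (2026) study empirically which deltas help. Curci et al. (2026) show that a fixed generator pair can make spurious features predictive of the preference label. Cai et al. (2026) give a sufficient condition, in a linearized model of DPO, for one source of rejected responses to outperform another. These works do not give a threshold in terms of length and strength, and we know of no earlier one.

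**Failure modes of preference tuning.** Pal et al. (2024) and Yuan et al. (2024) show that tokens after the point where two responses diverge can lower the likelihood of the chosen response. Razin et al. (2024) relate this likelihood displacement to embedding geometry. The idea that the rejected response's gradient can dominate comes from this line of work. Gopalan et al. (2025) give a three-response example in which a misspecified reward makes DPO reduce expected reward. Our examples are realizable, lose accuracy along the entire trajectory of the loss we study, and match a guarantee for all tasks of the same length.

**Techniques.** We use the standard reduction of teacher–student dynamics to overlaps (Saad and Solla, 1995), the Gaussian scale mixture representation of the logistic law (Andrews and Mallows, 1974; Stefanski, 1991), and the single-crossing argument for monotone likelihood ratios (Karlin, 1968).

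## 6 Conclusion

In autoregressive logistic regression, an accuracy gap alone guarantees a useful delta for one or two tokens and for no greater length. Longer responses weight the two teachers unequally, and $Q_H$ gives the exact worst case of this imbalance. Two questions remain. What is the threshold for larger vocabularies? Can a token-level reweighting restore the guarantee while still using the whole response?

## A Limitations

We analyze population gradient flow with binary tokens, greedy teachers and linear Gaussian features. We do not decide the boundary case $\kappa_H=0$. For DPO we determine only the initial direction. Our negative results concern training on whole responses and are not information-theoretic, since training on the first token alone still helps. We do not claim that our mechanism causes the failures observed in language models.

## B Full Proofs

Write $\varphi$ for the standard normal density, $\Phi$ for its distribution function, and $\bar\Phi=1-\Phi$. Throughout, $Q=Q_H$ and $\sigma=\sqrt{1-\rho^2}$. The variables $g,g'$ are independent standard normals, and $R\sim\chi_n$ is independent of them.

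### B.1 Additional Preliminaries

**Lemma B.1.** *For every task, $\Pr[y^\theta\ne y^{\theta^*}]$ is a strictly increasing function of the angle between $\theta$ and $\theta^*$.*

*Proof.* By rotational invariance, only the angle matters. The response $y^\theta$ is a function of $x^\top\theta$, and the vectors producing a given response form a convex cone.

Take angles $0\le\vartheta'<\vartheta<\pi$. We may realize them by models $\theta',\theta$ with $\theta'=A\theta^*+B\theta$, where $A>0$ and $B\ge0$. By convexity, $y^\theta=y^{\theta^*}$ implies $y^{\theta'}=y^{\theta^*}$.

The converse fails on a nonempty open set of pairs $(x^\top\theta^*,x^\top\theta)$. Take the first vector in the interior of its cone, and take the second very small with the wrong first token. The pair has a positive density, so the inequality between the errors is strict. In particular the error is below 1 at angles less than $\pi$, and it equals 1 at angle $\pi$. ∎

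**Lemma B.2.** *The hazard rate $h=-Q'/Q$ is nonnegative and nondecreasing on $[0,1)$, and it is positive if $n\ge2$.*

*Proof.* For $n=1$, $h=0$. For $n\ge2$, the density of $U$ is proportional to $(1-u^2)^{(n-3)/2}$. When $n=2$, this gives $h=1/(\vartheta\sin\vartheta)$ with $\vartheta=\arccos\rho$. When $n\ge3$, the density is log-concave, and log-concave densities have nondecreasing hazard rates (Bagnoli and Bergstrom, 2005). ∎

For $z\ge0$ and $|\rho|<1$, define $X(z,\rho)=\mathbb E(\sigma g-\rho z)_+$ and $k=-\partial_\rho X$. Direct differentiation, using $(\rho/\sigma)'=\sigma^{-3}$, gives

$$k(z,\rho)=z\,\bar\Phi\Big(\frac{\rho z}\sigma\Big)+\frac\rho\sigma\,\varphi\Big(\frac{\rho z}\sigma\Big),\qquad \partial_\rho k=\frac1{\sigma^3}\,\varphi\Big(\frac{\rho z}\sigma\Big)\Big(1-\frac{z^2}{\sigma^2}\Big).\tag{1}$$

Note that $k\ge0$ when $\rho\ge0$.

**Lemma B.3.** *Let $v\ge0$ be polynomially bounded on $(0,\infty)$, and let $\Psi^v(\rho)=\int_0^\infty k(z,\rho)\varphi(z)v(z)\,dz$. Then*

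$$(\Psi^v)'(\rho)=\frac{\varphi(0)}{\sigma^2}\int_0^\infty(1-\xi^2)\,\varphi(\xi)\,v(\sigma\xi)\,d\xi .\tag{2}$$

*Furthermore:*

1. *If $v$ is nondecreasing, then $\Psi^v$ is nonincreasing and nonnegative on $(-1,1)$.*
2. *If $v(0+)=0$, then $\Psi^v(1-)=0$.*
3. *$\mathbb E\,k(R,\rho)=\mathbb E[R]\,Q(\rho)$. In particular, $\mathbb E\,k(|g|,\rho)=\varphi(0)$.*

*Proof.* We have $\varphi(z)\varphi(\rho z/\sigma)=\varphi(0)\varphi(z/\sigma)$. Combining this with (1) and substituting $z=\sigma\xi$ gives (2).

For part 1, $\int_0^\infty(1-\xi^2)\varphi(\xi)\,d\xi=0$, so we may replace $v(\sigma\xi)$ in (2) by $v(\sigma\xi)-v(\sigma)$. The integrand is then nonpositive. Nonnegativity holds for $\rho\ge0$ and extends to $\rho<0$ by monotonicity.

For part 2, the first term of $k$ contributes $o(1)$ by dominated convergence. The second contributes $\rho\varphi(0)\int_0^\infty\varphi(\xi)v(\sigma\xi)\,d\xi$, which also tends to 0.

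For part 3, the density of $R$ is $\varphi v$ with $v\propto z^{n-1}$. So (2) equals $\varphi(0)\sigma^{n-3}\,\mathbb E(1-R^2)=-(n-1)\varphi(0)\sigma^{n-3}$. If $n=1$, then $\Psi^v$ is constant, as is $Q$. If $n\ge2$, part 2 shows that $\Psi^v$ is proportional to $Q$. In both cases the value $\Psi^v(0)=\mathbb E[R]/2$ fixes the constant. ∎

### B.2 Full Proof of Theorem 3.1

We first reduce the flow to a scalar function. Fix a task and a unit teacher $\theta'$, and let $w=x^\top\theta'\sim\mathcal N(0,I_m)$. Let $V_s$ be the event that $y^{\theta'}$ begins with $s$. For $a_s\ne0$, set

$$Z_s=|\langle w,a_s\rangle|/\|a_s\|,\qquad \Psi_s(\rho)=\mathbb E\big[\mathbf 1_{V_s}\,k(Z_s,\rho)\big].$$

Unconditionally $Z_s$ has the law of $|g|$, so $|\Psi_s|\le\mathbb E|g|+\mathbb E\varphi(\rho g/\sigma)/\sigma=3\varphi(0)$.

A standard logistic variable has the law of $\Lambda g'$, where $\Lambda>0$ is a square-integrable random variable independent of $g'$ (Andrews and Mallows, 1974; Stefanski, 1991). For $\nu>0$, define the **pull**

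$$\psi_\nu(\rho)=\sum_{s:\,a_s\ne0}\|a_s\|\;\mathbb E\,\Psi_s(\gamma_s\rho),\qquad \gamma_s=\frac{\nu\|a_s\|}{\sqrt{\nu^2\|a_s\|^2+\Lambda^2}}\in(0,1).$$

We use three immediate properties:

- $\psi_\nu$ is continuous on $[-1,1]$, and $|\psi_\nu|\le C_a:=3\varphi(0)\sum_s\|a_s\|$.
- On $[0,1]$, $\psi_\nu\ge c_a:=\varphi(0)\|a_\emptyset\|>0$, because $\Psi_\emptyset=\varphi(0)$ and the other terms are nonnegative.
- As $\nu\to\infty$, $\psi_\nu$ converges pointwise on $(-1,1)$ to the continuous function $\psi_\infty=\sum_s\|a_s\|\Psi_s$.

Along the flow, write $\nu=\|\theta_t\|$, $u=\theta_t/\nu$, $\alpha=\langle u,\theta^*\rangle$, $\rho_c=\langle u,\theta_c\rangle$ and $\rho_r=\langle u,\theta_r\rangle$.

**Proposition B.4 (Dynamics).** *Whenever $\nu>0$, we have $W(\theta_t)=\nu\int_{\rho_r}^{\rho_c}\psi_\nu(\rho)\,d\rho$ and*

$$\nu\dot u=\psi_\nu(\rho_c)(\theta_c-\rho_cu)-\psi_\nu(\rho_r)(\theta_r-\rho_ru),\tag{3}$$

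$$\nu\dot\alpha=\psi_\nu(\rho_c)(\alpha_c-\alpha\rho_c)-\psi_\nu(\rho_r)(\alpha_r-\alpha\rho_r).\tag{4}$$

*If $W(\theta_0)>0$, then $\nu\ge W(\theta_0)/(2C_a)$ at all times and $\int_0^\infty dt/\nu=\infty$.*

*Proof.* Let $J=\mathbb E\log p_{\nu u}(y^{\theta'}\mid x)$ and $\rho=\langle u,\theta'\rangle$. Then $x^\top u=\rho w+\sigma w'$, where $w'$ is an independent copy of $w$. Given $w$, the student's logit for the teacher's token at $s$ has the law of $\nu\|a_s\|(\rho Z_s+\sigma g)$.

Integrating the logistic tail gives $-\log\operatorname{sig}(v)=\mathbb E(\Lambda g'-v)_+$. Conditioning on $\Lambda$ and merging the two Gaussian terms,

$$J=\text{const}-\sum_{s:\,a_s\ne0}\mathbb E\Big[\mathbf 1_{V_s}\sqrt{\nu^2\|a_s\|^2+\Lambda^2}\;X(Z_s,\gamma_s\rho)\Big].$$

The constant comes from prefixes with $a_s=0$. Hence $J$ depends only on $(\nu,\rho)$, and $\partial_\rho J=\nu\psi_\nu(\rho)$. This gives the formula for $W$.

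Since $\nabla_\theta\rho=(\theta'-\rho u)/\nu$, the component of $\nabla J$ orthogonal to $u$ is $\psi_\nu(\rho)(\theta'-\rho u)$. This proves (3). Taking the inner product with $\theta^*$ gives (4).

Finally, $W$ is nondecreasing along its gradient flow and $W\le2C_a\nu$, which bounds $\nu$ from below. The gradient is bounded, so $\nu$ grows at most linearly in $t$. ∎

The next proposition is the main inequality.

**Proposition B.5 (Extremal Pull).** *For every $H$-token task and every $\nu>0$, the ratio $\psi_\nu/Q$ is nondecreasing on $[0,1)$.*

*Proof.* Let $\mathcal C$ be the set of functions $f\ge0$ on $[0,1)$ for which $f/Q$ is nondecreasing. It contains the nonnegative constants and is closed under nonnegative mixtures. It is also closed under $f(\rho)\mapsto f(b\rho)$ for $b\in[0,1]$. Indeed,

$$\frac{f(b\rho)}{Q(\rho)}=\frac{f(b\rho)}{Q(b\rho)}\cdot\frac{Q(b\rho)}{Q(\rho)},$$

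and the last factor has logarithmic derivative $h(\rho)-b\,h(b\rho)\ge0$ by Lemma B.2. It therefore suffices to show that each $\Psi_s$ lies in $\mathcal C$.

**Step 1: $\mathbb E\,k(\lambda R,\cdot)\in\mathcal C$ for $\lambda\in[0,1]$.** Fix $\rho\in(0,1)$ and put $D(z)=\partial_\rho k(z,\rho)+h(\rho)k(z,\rho)$. We must show that $\mathbb ED(\lambda R)\ge0$. By Lemma B.3(3), $\mathbb ED(R)=0$.

Let $M=\bar\Phi/\varphi$ be the Mills ratio, which is decreasing. By (1),

$$\frac{D(z)}{z\,\varphi(\rho z/\sigma)}=\frac{\sigma^{-3}+h(\rho)\rho/\sigma}{z}-\frac z{\sigma^5}+h(\rho)\,M\Big(\frac{\rho z}\sigma\Big).$$

The right side decreases strictly from $+\infty$ to $-\infty$. So $D$ is positive before some point $z_0$ and negative after it.

For $\lambda\in(0,1]$, the likelihood ratio of $\lambda R$ to $R$ is $L(z)=\lambda^{-n}e^{-(\lambda^{-2}-1)z^2/2}$, which is nonincreasing. Therefore

$$\mathbb ED(\lambda R)=\mathbb E\big[D(R)\,(L(R)-L(z_0))\big]\ge0 .$$

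For $\lambda=0$ we use $D(0)>0$.

**Step 2: reduction to Step 1.** By padding the vectors $a_s$ with zeros, we may assume $m\ge n$. The prefix $s$ has at most $n$ proper prefixes, so their vectors lie in a subspace $E$ of dimension exactly $n$. Write the projection of $w$ onto $E$ as $R\omega$, with $\|\omega\|=1$. The length $R$, the direction $\omega$ and the projection of $w$ onto $E^\perp$ are independent. The event $V_s$ depends only on $\omega$.

Condition on $\omega$. Then $Z_s$ has the law of $Z=|pR+qg'|$, where

$$p=\frac{|\langle\omega,a_s\rangle|}{\|a_s\|},\qquad q=\frac{\|\operatorname{Proj}_{E^\perp}a_s\|}{\|a_s\|},\qquad p^2+q^2\le1 .$$

Put $b=\sqrt{1-q^2}$ and write $p=\lambda b$ with $\lambda\in[0,1]$. We have $X(z,\rho)=\frac12(\mathbb E|\rho z+\sigma g|-\rho z)$. By the symmetry of $g$,

$$\mathbb E|\rho Z+\sigma g|=\mathbb E|\rho pR+\rho qg'+\sigma g|=\mathbb E\big|b\rho\,\lambda R+\sqrt{1-b^2\rho^2}\,g\big| .$$

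It follows that $\mathbb EX(Z,\rho)=\mathbb EX(\lambda R,b\rho)-\frac\rho2(\mathbb EZ-p\,\mathbb ER)$. Differentiating in $\rho$,

$$\mathbb E\,k(Z,\rho)=b\;\mathbb E\,k(\lambda R,b\rho)+\tfrac12(\mathbb EZ-p\,\mathbb ER).$$

The first term lies in $\mathcal C$ by Step 1. The second is a constant, and it is nonnegative by Jensen's inequality. Averaging over $\omega$ with weight $\mathbf 1_{V_s}$ gives $\Psi_s\in\mathcal C$. ∎

**The good event.** For $i\in\{0,c,r\}$, write $\theta_i/\|\theta_i\|=\alpha_i\theta^*+\sqrt{1-\alpha_i^2}\,e_i$, where $e_i$ is a unit vector orthogonal to $\theta^*$. We may take $e_c$ and $e_r$ independent and uniform. Let $\mathcal E_\eta$ be the event that all three pairwise inner products of $e_0,e_c,e_r$ are at most $\eta$ in absolute value. A uniform unit vector in $\mathbb R^{d-1}$ has inner product above $\eta$ with a fixed unit vector with probability at most $e^{-(d-1)\eta^2/2}$ (Ball, 1997). Hence

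$$\Pr[\mathcal E_\eta]\ge1-6e^{-d\eta^2/4}.$$

On $\mathcal E_\eta$, the initial values of $\rho_c$ and $\rho_r$ are within $\eta$ of $\alpha_0\alpha_c$ and $\alpha_0\alpha_r$.

**Proof of Theorem 3.1(a).** Put $A_i=\alpha_i-\alpha\rho_i$ for $i\in\{c,r\}$, and define

$$K(\alpha,\rho_c,\rho_r)=\frac{Q(\rho_c)A_c-Q(\rho_r)A_r}{Q(\rho_c)+Q(\rho_r)} .$$

At the point $(\alpha_0,\alpha_0\alpha_c,\alpha_0\alpha_r)$, we have $K=\kappa_H/2$. Choose $\eta>0$ so that whenever each coordinate is within $2\eta$ of this point,

$$0<\rho_r<\rho_c<1,\qquad A_c,A_r>0,\qquad K\ge\kappa_H/4 .$$

This choice depends only on $H$ and the strengths.

Work on $\mathcal E_\eta$ and fix any task. Then $W(\theta_0)>0$, and the displayed conditions hold as long as $\|u(t)-u(0)\|\le\eta$. During that time, write $\psi_i=\psi_\nu(\rho_i)$. Proposition B.5 gives $\psi_c/\psi_r\ge Q(\rho_c)/Q(\rho_r)$. The ratio $(\psi_cA_c-\psi_rA_r)/(\psi_c+\psi_r)$ increases with $\psi_c/\psi_r$, so it is at least $K$. By (4) and (3),

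$$\dot\alpha\ \ge\ \frac{\kappa_H}4\cdot\frac{\psi_c+\psi_r}\nu\ \ge\ \frac{\kappa_H}4\max\Big\{\|\dot u\|,\ \frac{2c_a}\nu\Big\}.$$

Since $\alpha\le1$ and $\int dt/\nu=\infty$, there is a first time $T$ at which $\|u(T)-u(0)\|=\eta$. Integrating up to $T$ gives $\alpha(T)\ge\alpha_0+\eta\kappa_H/4$. ∎

For part (b), we first show that a negative initial slope persists when the pull is monotone.

**Proposition B.6 (No Recovery).** *Suppose that each $\psi_\nu$ is nonnegative and nonincreasing on $[-1,1]$, and that*

$$\alpha_c\,\psi_\infty(\alpha_0\alpha_c)<\alpha_r\,\psi_\infty(\alpha_0\alpha_r).\tag{5}$$

*Then the task is harmful.*

*Proof.* For $0<\eta<\min\{1/4,\alpha_0\}$, define

$$\rho_c^-=\alpha_0\alpha_c-3\eta,\qquad \rho_r^+=\alpha_0\alpha_r+3\eta,$$

$$A_c^+=\alpha_c-(\alpha_0-\eta)\rho_c^-,\qquad A_r^-=\alpha_r-\alpha_0\rho_r^+,\qquad B_\nu=\psi_\nu(\rho_c^-)A_c^+-\psi_\nu(\rho_r^+)A_r^- .$$

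As $\eta\to0$, $B_\infty$ tends to $(1-\alpha_0^2)$ times the left side of (5) minus the right side. Fix $\eta$ small enough that $B_\infty<0$, $\rho_r^+<\rho_c^-$, and $A_c^+,A_r^->0$. Then fix $\nu_1$ such that $B_\nu\le B_\infty/2$ for all $\nu\ge\nu_1$. Work on $\mathcal E_\eta$.

**The norm stays large.** We have $W(\theta_0)\ge\|\theta_0\|\,c_a(\rho_c^--\rho_r^+)$. By Proposition B.4, $\nu\ge\nu_1$ at all times, provided that

$$\|\theta_0\|\ge\nu^*:=\frac{2C_a\nu_1}{c_a(\rho_c^--\rho_r^+)} .$$

**The direction stays in a cone.** Equation (3) has the form $\dot u=f_c(t)\theta_c-f_r(t)\theta_r-f(t)u$, with continuous scalar coefficients and $f_c,f_r\ge0$. By variation of constants, $u$ is always a nonnegative combination of $\theta_0$, $\theta_c$ and $-\theta_r$. Its component orthogonal to $\theta^*$ is therefore

$$u_\perp=b_0e_0+b_ce_c-b_re_r,\qquad b_0,b_c,b_r\ge0 .$$

The Gram matrix of $e_0,e_c,e_r$ has all eigenvalues at least $1-2\eta\ge1/2$. Since $\|u_\perp\|\le1$, we get $b_0^2+b_c^2+b_r^2\le2$, so any two coefficients sum to at most 2. Hence at all times

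$$\langle u_\perp,e_c\rangle\ge-2\eta,\qquad\langle u_\perp,e_r\rangle\le2\eta .$$

**The accuracy cannot recover.** Suppose that $\alpha\in[\alpha_0-\eta,\alpha_0]$ at some time. Since $\rho_i=\alpha\alpha_i+\sqrt{1-\alpha_i^2}\,\langle u_\perp,e_i\rangle$, we have $\rho_c\ge\rho_c^-$ and $\rho_r\le\rho_r^+$. These imply $\alpha_c-\alpha\rho_c\le A_c^+$ and $\alpha_r-\alpha\rho_r\ge A_r^-$. Because $\psi_\nu$ is nonnegative and nonincreasing, (4) gives

$$\nu\dot\alpha\le B_\nu\le B_\infty/2<0 .$$

So $\alpha$ starts at $\alpha_0$ and decreases strictly whenever it lies in this interval. It never returns to $\alpha_0$. Since $\int dt/\nu=\infty$, it reaches $\alpha_0-\eta$ in finite time and never exceeds that value again. ∎

**Proof of Theorem 3.1(b).** Since $\kappa_H<0$, we have $n=H-1\ge2$. Take $m=n$, and let $\bar w$ be the mean of the coordinates of $w\in\mathbb R^n$. For parameters $\tau,\varepsilon\in(0,1]$, define the vectors $a_s$ through

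$$\langle a_s,w\rangle=\begin{cases}\varepsilon\,(w_j-\bar w+\tau\bar w)&\text{if }|s|=j-1<n,\\ \sqrt n\,\bar w&\text{if }s=(+1,\dots,+1)\text{ has length }n,\\ 0&\text{otherwise.}\end{cases}$$

The variable $z=\sqrt n\,\bar w$ is standard normal. It is independent of $w-\bar w\mathbf 1$, which is a standard Gaussian vector in $\mathbf 1^\perp$. Up to a null set, the all-plus prefix requires $z>0$. Given $z>0$, it has probability

$$v_\tau(z)=\Pr[\,w-\bar w\mathbf 1\in\tau zS\,],\qquad S=\{\xi\in\mathbf 1^\perp:\ \min_j\xi_j\ge-1/\sqrt n\}.\tag{6}$$

The last token therefore contributes the function $\Psi^{v_\tau}$ of Lemma B.3.

The features of the earlier tokens do not depend on the prefix. By Lemma B.3(3), they contribute a constant $\varepsilon C_\tau$ in total, where $C_\tau>0$ does not depend on $\varepsilon$. Thus

$$\psi_\nu(\rho)=\varepsilon C_\tau+\mathbb E\,\Psi^{v_\tau}(\gamma\rho),\qquad\gamma=\nu/\sqrt{\nu^2+\Lambda^2}.$$

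The set $S$ is a bounded $(n-1)$-dimensional simplex containing the origin, so $v_\tau$ is nondecreasing. By Lemma B.3(1), every $\psi_\nu$ is nonnegative and nonincreasing.

Let $c_S=\operatorname{vol}(S)/(2\pi)^{(n-1)/2}$. Then $\tau^{1-n}v_\tau(z)\le c_Sz^{n-1}$, and the left side converges to the right side as $\tau\to0$. By dominated convergence and Lemma B.3(3), there is $c'>0$ such that

$$\tau^{1-n}\,\Psi^{v_\tau}(\rho)\to c'\,Q(\rho)\qquad\text{for each }\rho\in(-1,1).$$

Since $\kappa_H<0$, we can fix $\tau$ with $\alpha_c\Psi^{v_\tau}(\alpha_0\alpha_c)<\alpha_r\Psi^{v_\tau}(\alpha_0\alpha_r)$. We then fix $\varepsilon$ small enough that (5) holds. Proposition B.6 gives the conclusion for $\|\theta_0\|\ge\nu^*$.

Finally, multiply every $a_s$ by $\nu^*$. If $\theta_t$ follows the flow of the new task, then $\nu^*\theta_t$ follows the flow of the old task, up to a linear change of time. So the conclusion holds on the new task whenever $\|\theta_0\|\ge1$. ∎

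### B.3 Full Proof of Corollary 3.2

Let $G(\rho)=\rho\,Q(\rho)$. Then $\kappa_H$ has the sign of $G(\alpha_0\alpha_c)-G(\alpha_0\alpha_r)$. For $n\ge2$, we have $G(0)=G(1)=0$ and $G'=Q\cdot(1-\rho h)$. By Lemma B.2, $\rho h(\rho)$ is strictly increasing. So $G$ increases strictly up to a unique maximizer $\rho_H$ and decreases strictly after it. This proves parts 1 and 2.

The table follows by integrating $(1-u^2)^{(n-3)/2}$ for $n=2,3,5$. For $H=3$, the maximizer is $\cos\vartheta$, where $\vartheta\in(0,\pi/2)$ solves $\vartheta\tan\vartheta=1$.

As $n\to\infty$, $\sqrt n\,U$ converges in law to $\mathcal N(0,1)$, so $\sqrt n\,G(s/\sqrt n)\to s\bar\Phi(s)$ for each $s>0$. The limit has a unique maximizer $s^*$, because the Gaussian hazard rate is increasing. Fix $0<\delta<s^*$. For large $n$, the value of $G$ at $s^*/\sqrt n$ exceeds its values at $(s^*\pm\delta)/\sqrt n$. Since $G$ is unimodal, $|\sqrt n\,\rho_H-s^*|<\delta$. ∎

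### B.4 Full Proof of Theorem 4.1

Consider a balanced task with $\ell\ge2$. The teacher's margin on each conclusion is $Z_\ell=\ell^{-1/2}\sum_j|w_j|$. By symmetry over orthants, its density is $\varphi v$ with $v=2^\ell v_1$, where $v_1$ is given by (6) with $n=\ell$ and $\tau=1$. Hence

$$\psi_\nu(\rho)=\ell\varphi(0)+N\,\mathbb E\Psi^v(\gamma\rho),\qquad\psi_\infty=\ell\varphi(0)+N\Psi^v,\qquad\Psi^v(\rho)=\mathbb E\,k(Z_\ell,\rho).$$

The function $v$ is nondecreasing. By Lemma B.3(1) and Proposition B.6, it remains only to verify (5) in each case.

**Part 1.** For $\ell=2$, we have $v=4(2\Phi-1)$. Integrating (2) by parts, using $(\xi\varphi)'=(1-\xi^2)\varphi$, gives

$$(\Psi^v)'(\rho)=-\frac{4\varphi(0)}{\pi\sigma(1+\sigma^2)} .$$

Since $\Psi^v(1-)=0$, it follows that $\Psi^v(\rho)=\frac{2\sqrt2}\pi\varphi(0)\arctan(\sqrt2\,\sigma/\rho)$ for $\rho>0$. With $N=1$,

$$\frac{(\rho\,\psi_\infty)'}{2\varphi(0)}=1+\frac{\sqrt2}\pi\arctan\frac{\sqrt2\,\sigma}\rho-\frac{2\rho}{\pi\sigma(1+\sigma^2)} .$$

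The right side is decreasing in $\rho$. At $\rho=0.92$ it is less than $1.25-1.29<0$. So $\rho\,\psi_\infty(\rho)$ is strictly decreasing on $[0.92,1)$, which gives (5).

**Part 2.** Write $\bar\rho_i=\alpha_0\alpha_i$ and $\bar\sigma_i=\sqrt{1-\bar\rho_i^2}$. For $\rho>0$, equation (1) and the bound $\bar\Phi(\zeta)\le\varphi(\zeta)/\zeta$ give

$$\frac\rho\sigma\,\varphi\Big(\frac{\rho z}\sigma\Big)\le k(z,\rho)\le\Big(\frac\rho\sigma+\frac\sigma\rho\Big)\varphi\Big(\frac{\rho z}\sigma\Big).$$

Thus $k(\cdot,\bar\rho_c)$ is bounded. Also, for each $\delta>0$ there is $z_0$ such that $k(z,\bar\rho_c)\le\delta\,k(z,\bar\rho_r)$ for all $z\ge z_0$.

The joint density of the $|w_j|$ is at most 1. By the formula for the volume of a simplex,

$$\Pr[Z_\ell\le z_0]\le\frac{(z_0\sqrt\ell)^\ell}{\ell!}\le\Big(\frac{ez_0}{\sqrt\ell}\Big)^\ell .$$

On the other hand, $Z_\ell\le\|w\|$, so

$$\Psi^v(\bar\rho_r)\ge\frac{\bar\rho_r}{\bar\sigma_r}\,\mathbb E\,\varphi\Big(\frac{\bar\rho_r\|w\|}{\bar\sigma_r}\Big)=\varphi(0)\,\bar\rho_r\,\bar\sigma_r^{\,\ell-1}.$$

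The first bound decays faster than any exponential in $\ell$, while the second is exponential. Hence $\limsup_{\ell\to\infty}\Psi^v(\bar\rho_c)/\Psi^v(\bar\rho_r)\le\delta$. Taking $\delta<\alpha_r/\alpha_c$, we can fix $\ell$ with $\alpha_c\Psi^v(\bar\rho_c)<\alpha_r\Psi^v(\bar\rho_r)$. Then (5) holds for all sufficiently large $N$.

**Part 3.** Let $\mu=\mathbb EZ_\ell=\sqrt{2\ell/\pi}=\sqrt{H/\pi}$, and take $\rho=j/\mu$ with $j\in\{1,2\}$. Put $\zeta=\rho Z_\ell/\sigma$. By the law of large numbers, $\zeta\to j$ in probability as $H\to\infty$. With $N=\ell$, equation (1) and bounded convergence give

$$\frac{\rho\,\psi_\infty(\rho)}\ell=\rho\varphi(0)+\mathbb E\Big[\sigma\zeta\,\bar\Phi(\zeta)+\frac{\rho^2}\sigma\varphi(\zeta)\Big]\ \longrightarrow\ j\,\bar\Phi(j).$$

Since $2\bar\Phi(2)<0.05<0.15<\bar\Phi(1)$, condition (5) holds for all sufficiently large even $H$. ∎
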